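# SYMMETRIC PRECONDITIONERS WITH LOGARITHMIC CONDITION NUMBER FOR EULERIAN LAPLACIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an Eulerian Laplacian of order $n$, that is, an irreducible singular M-matrix with zero row and column sums. We prove that there is a *symmetric* matrix of the same class, with $O(n)$ nonzero entries, relative to which the condition number of $A$ is at most $23\log_2 n$. With this preconditioner, polynomial acceleration reduces the error in the associated norm by a factor $\eta$ in $O(\log n\log(2/\eta))$ steps of exact arithmetic, whatever the entries of $A$. The bound on the condition number is optimal up to a factor $O(\log\log n)$, already for five-point schemes in the plane. In contrast, the Concus–Golub–Widlund method, which uses the symmetric part of $A$, needs $\Theta(\sqrt n)$ steps for a fixed error reduction in the worst case.

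## §1. Introduction

Conservative upwind schemes for convection and diffusion in an incompressible flow, with no-flux or periodic boundary conditions, give singular nonsymmetric M-matrices whose rows and columns sum to zero. So do irreducible Markov chains, after scaling by the stationary distribution. Such matrices are called Eulerian Laplacians. The symmetric ones are the matrices of discrete Neumann problems, for which very good solvers exist. It is natural to ask how far a nonsymmetric problem of this kind can be reduced to a single symmetric one.

Cao [3] developed Chebyshev and conjugate gradient acceleration for symmetrizable iterations on singular systems. For nonsymmetric systems he extended the method of Concus, Golub and Widlund (CGW) [6, 17], which solves a system with the symmetric part $M$ of $A$ at each step. His null space condition holds for every Eulerian Laplacian. His error bound, however, depends on the size $\Lambda$ of the skew part relative to $M$, and $\Lambda$ can be of order $n$. Cohen et al. [4] proved that the trace of $M^+A^TM^+A$ is $O(n^2)$. By the argument of [15], this gives $O(n^{2/3})$ conjugate gradient steps for a fixed error reduction.

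Arbitrary symmetric matrices can do much better than $M$, as the interpolation norm of Sangalli [14] and the matrix absolute value of Lottes [11] show. But these are in general dense, and they need not be M-matrices. The question is whether $A$ is norm equivalent, in the sense of [9], to a sparse symmetric Laplacian, with constants independent of the coefficients.

We answer this question up to a factor $\log\log n$. The results are as follows.

1. Every Eulerian Laplacian has a symmetric Laplacian preconditioner with at most $9(n-1)$ edges and condition number at most $23\log_2n$ (Theorem 3.2). After diagonal scaling, the result extends to all nonsingular M-matrices and all irreducible singular ones. A denser preconditioner with condition number $O(\log n)$ can be computed in randomized nearly linear time (Theorem 3.3).
2. The resulting iterations can be accelerated to converge in $O(\log n\log(2/\eta))$ steps, with parameters depending only on $n$. This can be done with or without the transpose (Theorems 4.1 and 4.2).
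3. For certain five-point schemes, every symmetric Laplacian, however dense, gives a condition number of at least $c\log n/\log\log n$ (Theorem 5.1). Uniform equivalence is therefore impossible.
4. The worst-case number of CGW steps for a fixed error reduction is $\Theta(\sqrt n)$ (Theorem 6.1).

The closest earlier work is on nearly linear time solvers for Eulerian systems [5, 13], whose preconditioners are nonsymmetric approximate factorizations. Cohen et al. [5] introduced a sum of symmetrized Schur complements as a *norm* for analysing such a factorization. They bounded the smallest singular value in this norm from below by order $1/\log n$, and they used diagonally dominant blocks to control each elimination. The lower estimate in Theorem 3.1 is theirs in essence. We show that $A$ is also bounded above by a constant in this norm, so that the sum is itself a preconditioner. We do not claim a better total running time than those solvers.

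The lower bound in §5 adapts the staircase laminates used by Conti, Faraco and Maggi [7] to prove $L^1$ non-inequalities of Ornstein's type [12]. It concerns condition numbers, not iteration counts. The remaining factor $\log\log n$ is left open.

The notation is as follows. $E^n$ is real $n$-space, $\mathbf 1$ is the vector of ones, $U=\mathbf 1^\perp$, and $A^+$ is the Moore–Penrose inverse. If $S$ has a positive semidefinite symmetric part, then $\|x\|_S=(x^TSx)^{1/2}$. The semidefinite order is written $\preceq$. All arithmetic is exact.

## §2. Basic Iterative Methods

**Definition 2.1.** A real matrix $A$ of order $n\ge2$ is an *Eulerian Laplacian* if it is irreducible, its *weights* $c_{uv}=-a_{uv}$ $(u\ne v)$ are nonnegative, and $A\mathbf 1=A^T\mathbf 1=0$. If also $A=A^T$, it is a *symmetric Laplacian*, and the pairs $\{u,v\}$ with $c_{uv}>0$ are its edges.

For such a matrix

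$$x^TAx=\tfrac12\sum_{u\ne v}c_{uv}(x_u-x_v)^2. \tag{2.1}$$

Its CGW splitting is

$$A=M-N,\qquad M=\tfrac12(A+A^T),\qquad N=\tfrac12(A^T-A), \tag{2.2}$$

and $\Lambda$ denotes the spectral radius of $M^+N$. The matrices $A$, $A^T$ and $M$ have the null space $\operatorname{span}\{\mathbf 1\}$ and are invertible on $U$.

Consider the consistent system $Ax=b$, $b\in U$. A symmetric Laplacian $G$ defines two basic iterative methods:

$$x^{\nu+1}=x^\nu+G^+(b-Ax^\nu), \tag{2.3}$$

$$x^{\nu+1}=x^\nu+G^+A^TG^+(b-Ax^\nu). \tag{2.4}$$

The CGW method accelerates (2.3) with $G=M$. All corrections lie in $U$, so the relevant solution and error are

$$x^*=A^+b+n^{-1}(\mathbf 1^Tx^0)\mathbf 1,\qquad \varepsilon^\nu=x^\nu-x^*\in U .$$

A polynomial acceleration of a basic method with iteration matrix $T$ has $\varepsilon^\nu=Q_\nu(T)\varepsilon^0$, where $\deg Q_\nu\le\nu$ and $Q_\nu(1)=1$.

**Definition 2.2.** With $x,y$ ranging over nonconstant vectors, put

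$$\alpha(A,G)=\min_x\max_y\frac{y^TAx}{\|x\|_G\|y\|_G},\qquad \beta(A,G)=\max_{x,y}\frac{y^TAx}{\|x\|_G\|y\|_G}.$$

The *condition number of $A$ relative to $G$* is $\kappa(A,G)=\beta(A,G)/\alpha(A,G)$.

Thus $\alpha$ and $\beta$ are the extreme nonzero singular values of $(G^+)^{1/2}A(G^+)^{1/2}$. In particular $\kappa(A,M)\le\sqrt{1+\Lambda^2}$. If $c_1G\preceq G'\preceq c_2G$ with $c_1>0$, then

$$\alpha(A,G')\ge\alpha(A,G)/c_2,\qquad \beta(A,G')\le\beta(A,G)/c_1. \tag{2.5}$$

**Lemma 2.1.** *With $\alpha=\alpha(A,G)$ and $\beta=\beta(A,G)$,*

$$\beta^{-1}M\preceq G\preceq\alpha^{-1}(M+N^TM^+N). \tag{2.6}$$

*Proof.* The first inequality follows by taking $y=x$ in the definition of $\beta$. For the second, restrict all matrices to $U$. Since $\|G^{1/2}A^{-1}G^{1/2}\|_2=\alpha^{-1}$, the symmetric part of $A^{-1}$ satisfies $A^{-1}MA^{-T}\preceq\alpha^{-1}G^{-1}$. Inversion gives $\alpha G\preceq A^TM^{-1}A=M+N^TM^{-1}N$. ∎

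## §3. A Symmetric Preconditioner with Logarithmic Condition Number

We first recall some facts on Schur complements; for the properties of M-matrices see [2]. Let $C$ be a nonempty set of indices and $F$ its complement. The block $A_{FF}$ is a nonsingular M-matrix. For every $x$ there are therefore unique vectors $x'$ and $x''$ which agree with $x$ on $C$ and satisfy $(Ax')_F=(A^Tx'')_F=0$.

Let $A/F$ be the Schur complement $A_{CC}-A_{CF}A_{FF}^{-1}A_{FC}$, padded with zeros to order $n$. Then

$$Ax'=(A/F)x,\qquad A^Tx''=(A/F)^Tx,\qquad \|x'\|_A=\|x''\|_A=\|x\|_{A/F}. \tag{3.1}$$

The matrix $A/F$ is an Eulerian Laplacian on $C$ if $|C|\ge2$, and it is zero if $|C|=1$. Eliminating two sets in succession is the same as eliminating their union.

**Definition 3.1.** Let $S$ be an Eulerian Laplacian. A proper subset $F$ of its indices is *$\gamma$-admissible* for $S$ if

$$\max\{|z^TSx|,\ |x^TSz|\}\le\gamma\|z\|_S\|x\|_S$$

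for all $x$ and all $z$ supported on $F$.

**Lemma 3.1.** *Let $S$ be an Eulerian Laplacian with weights $c_{uv}$ and diagonal entries $d_u$. If*

$$\sum_{v\in F\setminus\{u\}}(c_{uv}+c_{vu})\le d_u\qquad(u\in F), \tag{3.2}$$

*then $F$ is $2$-admissible. Some set containing at least half of the indices satisfies* (3.2).

*Proof.* The sum in (3.2) over all $v\neq u$ equals $2d_u>0$, so $F$ is proper. By the Cauchy–Schwarz inequality and (2.1),

$$\sum_u\frac{(Sx)_u^2}{d_u}=\sum_u\frac1{d_u}\Big(\sum_{v\ne u}c_{uv}(x_u-x_v)\Big)^2\le2\|x\|_S^2 .$$

The same holds for $S^T$. If $z$ is supported on $F$, then (3.2) and diagonal dominance give $\sum_ud_uz_u^2\le2\|z\|_S^2$. These estimates prove admissibility.

Now split the indices into two classes so as to maximize the total weight $c_{uv}+c_{vu}$ between them. Moving one index to the other class cannot increase this weight. Hence both classes satisfy (3.2), and we take the larger one. ∎

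Consider a chain

$$\{1,\dots,n\}=C_0\supset C_1\supset\dots\supset C_\ell,\qquad |C_\ell|=1,$$

and put $F_j=C_j\setminus C_{j+1}$, $S_0=A$, $S_{j+1}=S_j/F_j$. Then

$$G_0=\tfrac12\sum_{j=0}^{\ell-1}(S_j+S_j^T) \tag{3.3}$$

is a symmetric Laplacian.

**Theorem 3.1.** *If each $F_j$ is $\gamma$-admissible for $S_j$, then*

$$\beta(A,G_0)\le\gamma^2,\qquad \alpha(A,G_0)\ge\frac1{\sqrt2\,\ell}. \tag{3.4}$$

*Proof.* Fix $x$ and $j$. Let $z$ be supported on $F_j$ and satisfy $(S_jz)_{F_j}=(S_jx)_{F_j}$. By (3.1), $(S_j-S_{j+1})x=S_jz$. Moreover

$$\|z\|_{S_j}^2=z^TS_jx\le\gamma\|z\|_{S_j}\|x\|_{S_j}.$$

Using admissibility once more, we obtain

$$|y^T(S_j-S_{j+1})x|\le\gamma\|y\|_{S_j}\|z\|_{S_j}\le\gamma^2\|y\|_{S_j}\|x\|_{S_j}.$$

Since $S_\ell=0$, summation over $j$ and the Cauchy–Schwarz inequality give $|y^TAx|\le\gamma^2\|y\|_{G_0}\|x\|_{G_0}$.

For the second estimate, put $m_j=x^TS_jx$. Let $y_j$ agree with $x$ on $C_j$ and satisfy $A^Ty_j=0$ outside $C_j$. Then $A^Ty_j=S_j^Tx$, so $y=\sum_{j<\ell}y_j$ satisfies

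$$y^TAx=\sum_{j<\ell}m_j=\|x\|_{G_0}^2 .$$

If $i>j$, then $y_j=x$ on $C_i$, and hence $y_j^TS_iy_j=m_i$. If $i\le j$, then $A^Ty_j$ vanishes outside $C_i$. In this case (3.1) gives $S_i^Ty_j=A^Ty_j=S_j^Tx$, and hence $y_j^TS_iy_j=m_j$. Consequently

$$\|y\|_{G_0}^2\le\ell\sum_{j<\ell}\|y_j\|_{G_0}^2=\ell\sum_{i,j<\ell}m_{\max(i,j)}=\ell\sum_{k<\ell}(2k+1)m_k\le2\ell^2\|x\|_{G_0}^2 .$$

This proves (3.4). ∎

**Theorem 3.2.** *For every Eulerian Laplacian $A$ of order $n$ there is a symmetric Laplacian $G$ with at most $9(n-1)$ edges such that*

$$\alpha(A,G)\ge\alpha_0\equiv\frac1{4\sqrt2\log_2n},\qquad\beta(A,G)\le\beta_0\equiv4. \tag{3.5}$$

*In particular $\kappa(A,G)\le23\log_2n$. Without the restriction on edges, one can achieve $\kappa(A,G)\le4\sqrt2\log_2n$.*

*Proof.* Lemma 3.1 gives a chain with $\gamma=2$ and $\ell\le\log_2n$. Theorem 3.1 then gives the last assertion.

By the theorem of Batson, Spielman and Srivastava [1], for each $d>1$ there is a symmetric Laplacian $G$ with at most $\lceil d(n-1)\rceil$ edges such that

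$$G_0\preceq G\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2G_0 .$$

Take $d=9$ and apply (2.5). ∎

**Corollary.** *Let $B$ be an M-matrix of order $n\ge2$ which is nonsingular, or singular and irreducible. There are positive diagonal matrices $D_1,D_2$ and a symmetric diagonally dominant M-matrix $G$, with at most $18n$ nonzero off-diagonal entries, with the following properties. The matrices $G$, $D_1BD_2$ and $(D_1BD_2)^T$ have the same null space, and the ratio of the extreme nonzero singular values of $(G^+)^{1/2}D_1BD_2(G^+)^{1/2}$ is at most $23\log_2(n+1)$.*

*Proof.* In the singular case, scaling by the positive left and right null vectors gives an Eulerian Laplacian.

In the nonsingular case, the vectors $p=B^{-1}\mathbf 1$ and $q=B^{-T}\mathbf 1$ are positive. With $D_1=\operatorname{diag}(q)$ and $D_2=\operatorname{diag}(p)$, the matrix

$$\begin{pmatrix}D_1BD_2&-q\\-p^T&\mathbf 1^Tp\end{pmatrix}$$

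is an Eulerian Laplacian. Apply Theorem 3.2 and delete the last row and column. This does not change $\alpha$ or $\beta$, because the quotients in Definition 2.2 are invariant under adding constants to $x$ and $y$. ∎

Exact Schur complements are expensive, and we now show that approximate ones suffice. For Eulerian Laplacians on the same index set, write $\tilde S\approx_\delta S$ if

$$|y^T(\tilde S-S)x|\le\delta\|x\|_S\|y\|_S\qquad\text{for all }x,y .$$

**Lemma 3.2.** *If $\tilde S\approx_\delta S$ with $\delta<1$, then $\tilde S/F\approx_{\delta/(1-\delta)}S/F$ for every proper subset $F$.*

*Proof.* Let $x'$ and $y''$ be the vectors in (3.1) for $S$, and let $\tilde x$ be the analogue of $x'$ for $\tilde S$. Then

$$y^T(\tilde S/F-S/F)x=(y'')^T(\tilde S-S)\tilde x .$$

The vector $z=\tilde x-x'$ is supported on $F$, so

$$\|z\|_S^2=z^T(S-\tilde S)\tilde x\le\delta\|z\|_S\|\tilde x\|_S .$$

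Hence $\|\tilde x\|_S\le\|x'\|_S/(1-\delta)$, and (3.1) completes the proof. ∎

We use the following result of Peng and Song [13, Theorem 3.3 of the arXiv version]. Let $S$ be an Eulerian Laplacian of order $k$ with $m$ nonzero entries, and let $0<\delta<1$. Suppose that in each row and column of $S_{FF}$ the weights sum to at most half the diagonal entry. Then in time $m(\delta^{-1}\log k)^{O(1)}$ one can compute, with high probability, an Eulerian Laplacian $S'\approx_\delta S/F$ on the complement of $F$ with $k(\delta^{-1}\log k)^{O(1)}$ nonzero entries.

**Theorem 3.3.** *Given an Eulerian Laplacian $A$ of order $n$ with $m$ nonzero entries, a randomized algorithm computes in time $m\log^{O(1)}n$, with high probability, a symmetric Laplacian $G$ with $\kappa(A,G)=O(\log n)$.*

*Proof.* Put $\ell_0=\lceil32\ln n\rceil$, $\delta=1/(10\ell_0^2)$ and $\tilde S_0=A$.

Given $\tilde S_j$ on $k\ge2$ indices, choose $F_j$ by random selection, as in [5]. Mark each index independently with probability $1/8$. Keep a marked index $u$ if the sum of $c_{uv}+c_{vu}$ over the other marked indices is at most $d_u/2$. By Markov's inequality, at least $k/16$ indices are kept on average. Thus $O(\log n)$ trials give $|F_j|\ge k/32$ with high probability, and the chain has length $\ell\le\ell_0$.

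Compute $\tilde S_{j+1}\approx_\delta\tilde S_j/F_j$ by the quoted result, or exactly once $k\le n^{1/3}$. Return $G=\frac12\sum_{j<\ell}(\tilde S_j+\tilde S_j^T)$. The time bound follows.

Let $S_j$ be the exact Schur complements of $A$ for the same sets. By Lemma 3.2 we have $\tilde S_j\approx_{\delta_j}S_j$, where

$$\delta_0=0,\qquad\delta_{j+1}=\frac{\delta_j+\delta}{1-\delta_j}=\delta_j+\frac{\delta+\delta_j^2}{1-\delta_j}.$$

If $\delta_j\le2j\delta$ and $j\le\ell_0$, then $\delta_j\le1/5$ and $\delta_j^2\le2\delta/5$, so the increment is less than $2\delta$. By induction, $\delta_j\le1/5$ throughout.

Each $F_j$ is $2$-admissible for $\tilde S_j$ by Lemma 3.1. It is therefore $\gamma$-admissible for $S_j$ with $\gamma=2\cdot\frac65+\frac15<3$. Also $\frac45G_0\preceq G\preceq\frac65G_0$. Now apply Theorem 3.1 and (2.5). ∎

## §4. Polynomial Acceleration Based on the Symmetric Preconditioner

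In this section $G$ is the matrix of Theorem 3.2. The same arguments apply to the matrix of Theorem 3.3, with different constants.

The iteration matrix of (2.4) is $T=I-G^+A^TG^+A$. On $U$, the operator $I-T$ is self-adjoint in the $G$-inner product, and its eigenvalues lie in $[\alpha_0^2,\beta_0^2]$. Thus (2.4) is symmetrizable in the sense of [3], with symmetrization matrix $(G+\mathbf 1\mathbf 1^T)^{1/2}$.

**Iterative Scheme (Chebyshev Semi-Iteration).** With $\delta^\nu=G^+A^TG^+(b-Ax^\nu)$,

$$x^1=x^0+\omega\delta^0,\qquad x^{\nu+1}=\rho_{\nu+1}(x^\nu+\omega\delta^\nu)+(1-\rho_{\nu+1})x^{\nu-1}\quad(\nu\ge1), \tag{4.1}$$

where

$$\omega=\frac2{\beta_0^2+\alpha_0^2},\quad\sigma=\frac{\beta_0^2-\alpha_0^2}{\beta_0^2+\alpha_0^2},\quad\rho_2=\frac1{1-\sigma^2/2},\quad\rho_{\nu+1}=\frac1{1-\sigma^2\rho_\nu/4}\quad(\nu\ge2).$$

**Theorem 4.1.** *For every $b\in U$ and every $x^0$, the iteration* (4.1) *satisfies*

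$$\|\varepsilon^\nu\|_G\le2\exp\Big(-\frac{\nu}{12\log_2n}\Big)\|\varepsilon^0\|_G. \tag{4.2}$$

*Conjugate gradient acceleration of* (2.4) *reduces $\|b-Ax^\nu\|_{G^+}$ by at least the same factor.*

*Proof.* The error polynomial of (4.1), as a polynomial in $I-T$, is the normalized Chebyshev polynomial of $[\alpha_0^2,\beta_0^2]$. Its modulus on that interval is at most

$$2\Big(\frac{\beta_0-\alpha_0}{\beta_0+\alpha_0}\Big)^\nu\le2e^{-2\nu\alpha_0/\beta_0},$$

and $\beta_0/(2\alpha_0)=8\sqrt2\log_2n$. Conjugate gradient acceleration minimizes $\|A\varepsilon^\nu\|_{G^+}$ over all error polynomials, so the same polynomial bounds its residual. ∎

By (2.6) and the bound $\Lambda\le3n$ of Lemma 6.1 below, (4.2) also holds in the $M$-norm, with the additional factor $[23(1+9n^2)\log_2n]^{1/2}$. This factor too is independent of the entries of $A$.

The method (2.3), which does not use $A^T$, can be accelerated to the same order.

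**Theorem 4.2.** *Let $T=I-G^+A$. For every $k\ge1$ there is a polynomial $Q$, depending only on $k$, with $\deg Q\le2k$ and $Q(1)=1$, such that*

$$\|Q(T)x\|_G\le\frac{46\log_2n}{k}\|x\|_G\qquad(x\in U).$$

*Thus each cycle with $k=\lceil92\log_2n\rceil$ at least halves the error.*

*Proof.* We use a theorem of Lee and Kim [10]. Let $\Phi$ be a monotone $\beta_0$-Lipschitz map of a Euclidean space, with a zero $z_*$. For $j\ge0$ put

$$\bar z_j=\frac{z_0+jz_j}{j+1},\qquad z_{j+1}=\bar z_j-\frac1{\beta_0}\Phi\Big(\bar z_j-\frac{j}{(j+1)\beta_0}\Phi(z_j)\Big).$$

Then $\|\Phi(z_k)\|\le2\beta_0\|z_0-z_*\|/k$.

Apply this to $\Phi=G^+A$ on $U$ with the $G$-inner product, taking $z_0=x$ and $z_*=0$. Monotonicity follows from (2.1). We have $z_k=Q(T)x$ with $Q$ as stated, and $\|\Phi z_k\|_G\ge\alpha_0\|z_k\|_G$. Finally, $2\beta_0/\alpha_0\le46\log_2n$. ∎

## §5. A Lower Bound for All Symmetric Laplacians

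**Theorem 5.1.** *For every integer $L\ge1$ there is an Eulerian Laplacian $A$ on the square grid with $n_L=((4L)^L+1)^2$ nodes, coupling only horizontal and vertical neighbours, such that $\Lambda\le L$ and*

$$\kappa(A,G)\ge L/858 \tag{5.1}$$

*for every symmetric Laplacian $G$ of order $n_L$.*

The idea is as follows. Lemma 2.1 will force the two coordinate functions to have small $G$-energy. Since the weights of $G$ are nonnegative, all Lipschitz functions must then have small energy. But the skew part of $A$ will be large on a pair of Lipschitz functions.

**The nested sets.** Put $K=4L$, $h=K^{-L}$ and $\theta=1-2/K$. Divide the unit square into *cells* of side $h$, and identify a vector of nodal values with its continuous piecewise bilinear interpolant. Points are written $s=(s_1,s_2)$, and $X_i(s)=s_i$. Sets of area zero are ignored. Define

$$\psi(s)=\operatorname{dist}\big(s_1,\tfrac2K\mathbb Z\big)\cdot\min\{1,\,Ks_2,\,K(1-s_2)\}.$$

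This function vanishes on the boundary of the unit square and is bilinear on each of its $K^2$ subsquares of side $1/K$. In the top and bottom rows of subsquares, $|\partial_1\psi|\le1$ and $|\partial_2\psi|\le1$. On half of the remaining subsquares $\nabla\psi=e_1$, and on the other half $\nabla\psi=-e_1$.

Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. Let $\Omega_0$ be the unit square. For $k=1,\dots,L$, suppose that $\Omega_{k-1}$ is a union of grid squares of side $K^{1-k}$. On each of these, with lower left corner $z$, set

$$\psi_k(s)=K^{1-k}\psi\big(K^{k-1}(s-z)\big),$$

interchanging the two arguments of $\psi$ if $k$ is even. Set $\psi_k=0$ elsewhere.

This divides $\Omega_{k-1}$ into three unions of squares of side $K^{-k}$:

- $B_k$, the copies of the top and bottom rows;
- $\Omega_k$, the other squares on which $\nabla\psi_k=e_{i(k)}$;
- $\Omega_k^-$, the other squares on which $\nabla\psi_k=-e_{i(k)}$.

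The areas satisfy $|\Omega_k|=|\Omega_k^-|=(\theta/2)^k$. Let $r_k$ equal $1$ on $\Omega_k$, $-1$ on $\Omega_k^-$, and $0$ elsewhere. Put

$$w=\sum_{k\text{ odd}}2^{k-1}r_k,\qquad w'=\sum_{k\text{ even}}2^{k-1}r_k,\qquad\varphi=1+w+w',\qquad a=1+\varphi+|w|/L .$$

The sets $B_k$, $\Omega_k^-$ $(1\le k\le L)$ and $\Omega_L$ partition the square. On them $\varphi$ equals $2^{k-1}$, $0$ and $2^L$, respectively, so $\varphi\ge0$. Since $\int r_k=0$ and $2^{k-1}\int|r_k|\le1$, we have

$$\int\varphi=1,\qquad\int|w|\le L,\qquad\int a\le3. \tag{5.2}$$

**The matrix.** Write $J(x,y)=\partial_1x\,\partial_2y-\partial_2x\,\partial_1y$, and define $N$ by

$$y^TNx=\int wJ(x,y). \tag{5.3}$$

Then $N^T=-N$ and $N\mathbf 1=0$. On a cell $Q$, Green's formula gives

$$\int_QJ(x,y)=\tfrac12\sum_{u\to v}(x_uy_v-x_vy_u), \tag{5.4}$$

where the four sides are traversed counterclockwise.

Formula (5.4) has two consequences. First, the integral of $J(x,y)$ over a union of cells depends only on the boundary values of $x$ and $y$. Second, $N$ couples only the ends of grid edges. If the edge $e$ separates the cells $Q$ and $Q'$, the corresponding entries have modulus $n_e=|w_Q-w_{Q'}|/2$. Here $w$ and $a$ are taken to be zero outside the unit square.

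Let $M$ be the symmetric Laplacian of the grid with weights

$$m_e=\tfrac12(a_Q+a_{Q'})+n_e .$$

Since $m_e>n_e$, the matrix $A=M-N$ is an Eulerian Laplacian with a five-point stencil.

For a bilinear function, convexity gives $\int_Q|\nabla y|^2\le\frac12\sum_{u\to v}(y_u-y_v)^2$. Hence

$$\int a|\nabla y|^2\le\|y\|_M^2. \tag{5.5}$$

As $|w|\le La$, it follows that $|y^TNx|\le L\|x\|_M\|y\|_M$. Thus $\Lambda\le L$.

**Lemma 5.1.** *The coordinate functions satisfy*

$$\sum_{i=1}^2X_i^T(M+N^TM^+N)X_i\le33 .$$

*Proof.* The function $r_k$ is a signed sum of the indicators of $2|\Omega_k|K^{2k}$ squares, each with $4K^{-k}/h$ boundary edges. Therefore

$$h^2\sum_en_e\le\frac{h^2}2\sum_{k=1}^L2^{k-1}\,\frac{8|\Omega_k|K^k}h\le2h\sum_{k=1}^LK^k<3 .$$

Together with (5.2), this gives

$$\|X_1\|_M^2+\|X_2\|_M^2=h^2\sum_em_e=2\int a+h^2\sum_en_e\le9. \tag{5.6}$$

Each $\psi_k$ vanishes on the boundary of the unit square, so $\int J(\psi_k,y)=0$ for every $y$. Outside $B_k$ we have $\nabla\psi_k=r_ke_{i(k)}$, while on $B_k$ we have $r_k=0$ and $|\nabla\psi_k|\le\sqrt2$. Thus

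$$\Big|\int r_k\,\partial_{3-i(k)}y\Big|\le\sqrt2\int_{B_k}|\nabla y| .$$

Multiply by $2^{k-1}$, which is the value of $\varphi$ on $B_k$, and sum separately over odd and even $k$. The sets $B_k$ are disjoint, so

$$\Big|\int w\,\partial_2y\Big|\le\sqrt2\int a|\nabla y|,\qquad\Big|\int w'\,\partial_1y\Big|\le\sqrt2\int a|\nabla y| .$$

By (5.3),

$$y^TNX_1=\int w\,\partial_2y,\qquad y^TNX_2=-\int w\,\partial_1y=\int(1-\varphi+w')\,\partial_1y .$$

We have $|1-\varphi|\le a$. Also $\int a|\nabla y|\le\sqrt3\|y\|_M$ by (5.2) and (5.5). Taking the supremum over $y$ with $\|y\|_M=1$, we find

$$\|NX_1\|_{M^+}^2\le6,\qquad\|NX_2\|_{M^+}^2\le3(1+\sqrt2)^2<18 .$$

Adding (5.6) proves the lemma. ∎

**Lemma 5.2.** *There are grid functions $f_1,f_2$ with $|\nabla f_i|^2\le13$ and $|f_2^TNf_1|\ge L/2$.*

*Proof.* Define signs by $p_{-1}=p_0=1$ and $p_k=-p_{k-2}$, so that $p_kp_{k-1}=(-1)^k$. Put

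$$f_i^{(k)}=X_i+2\sum_{\substack{1\le j\le k\\ i(j)=i}}p_j\psi_j,\qquad f_i=f_i^{(L)} .$$

Fix $k\ge1$, and write $i=i(k)$ and $i'=3-i$. Induction on $k$ shows that $\nabla f_{i'}^{(k)}=p_{k-1}e_{i'}$ on $\Omega_{k-1}$, and that

$$\nabla f_i^{(k)}=\begin{cases}p_ke_i&\text{on }\Omega_k,\\ -3p_ke_i&\text{on }\Omega_k^-,\\ -p_ke_i+2p_k\nabla\psi_k&\text{on }B_k.\end{cases}$$

The terms with $j>k$ vanish on $\Omega_k^-\cup B_k$. Hence both $|\nabla f_1|^2$ and $|\nabla f_2|^2$ are at most $3^2+2^2=13$ throughout the square.

Let $k$ be odd. Then $J(f_1,f_2)=3$ on $\Omega_k^-$, and $J(f_1^{(k)},f_2^{(k)})=-1$ on $\Omega_k$. The terms with $j>k$ vanish on the boundary of each square of $\Omega_k$, so they do not change the integral of $J$ over that square. Therefore $\int r_kJ(f_1,f_2)=-4|\Omega_k|$, and

$$f_2^TNf_1=-2\sum_{k\text{ odd}}\theta^k .$$

There are at least $L/2$ terms, and $\theta^k\ge1-k/(2L)\ge1/2$. ∎

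*Proof of Theorem 5.1.* Let $G$ be any symmetric Laplacian, and write $\alpha=\alpha(A,G)$ and $\beta=\beta(A,G)$. The square is convex, so any two nodes $u,v$ satisfy

$$(f_i(u)-f_i(v))^2\le13\sum_{j=1}^2(X_j(u)-X_j(v))^2 .$$

Multiply by the weights of $G$ and sum over all pairs. Lemmas 2.1 and 5.1 then give

$$\|f_i\|_G^2\le13\big(\|X_1\|_G^2+\|X_2\|_G^2\big)\le429/\alpha .$$

By Lemma 5.2,

$$L/2\le|f_2^TNf_1|=\tfrac12\big|f_1^TAf_2-f_2^TAf_1\big|\le\beta\|f_1\|_G\|f_2\|_G\le429\,\beta/\alpha .$$

This is (5.1). ∎

**Corollary.** *Let $\kappa_*(n)=\sup_A\inf_G\kappa(A,G)$, where $A$ ranges over the Eulerian Laplacians and $G$ over the symmetric Laplacians of order $n$. There is an absolute constant $c>0$ such that, for $n\ge25$,*

$$c\,\frac{\ln n}{\ln\ln n}\le\kappa_*(n)\le4\sqrt2\log_2n. \tag{5.7}$$

*Proof.* The upper bound is in Theorem 3.2. For the lower bound, take the largest $L$ with $n_L\le n$; it is of order $\ln n/\ln\ln n$. Join $n-n_L$ new nodes to one corner of the grid by symmetric edges, and give $X_i$ and $f_i$ their corner values at these nodes. The proof of (5.1) is unchanged. ∎

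For the matrices of Theorem 5.1 we have $\kappa(A,M)\le\sqrt{1+L^2}$. So if bounds are expressed in terms of $\Lambda$ alone, the symmetric part is already optimal among symmetric Laplacians in the worst case, up to a constant. Preconditioners obtained by eliminating auxiliary nodes from a larger symmetric Laplacian also obey (5.1), since they are again symmetric Laplacians.

## §6. The Worst Case of the CGW Method

We finally determine what can be achieved with $G=M$. The matrix $T=M^+N$ is skew-adjoint on $U$ in the $M$-inner product. Denote its eigenvalues on $U$ by $\mathrm i\lambda_1,\dots,\mathrm i\lambda_{n-1}$. For even $\nu$, the CGW error satisfies

$$\|\varepsilon^\nu\|_M\le\|q(T)\varepsilon^0\|_M \tag{6.1}$$

for every real polynomial $q$ of degree at most $\nu$ with $q(1)=q(-1)=1$; see [3, Theorem 4.2] and [8].

**Lemma 6.1.** *For an Eulerian Laplacian and $t\ge1$, fewer than $3n/t$ of the numbers $|\lambda_j|$ exceed $t$. In particular $\Lambda\le3n$.*

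*Proof.* The matrix $M-N/t$ is an Eulerian Laplacian whose weights are at most $1+1/t$ times those of $M$. Let a prime denote deletion of the last row and column. By the directed matrix-tree theorem, $\det(M-N/t)'$ is the sum, over the spanning trees directed towards node $n$, of the products of their weights. The same holds for $\det M'$. Comparing term by term gives

$$\prod_{j=1}^{n-1}\Big(1+\frac{\lambda_j^2}{t^2}\Big)^{1/2}=\frac{\det(M-N/t)'}{\det M'}\le\Big(1+\frac1t\Big)^{n-1}<e^{n/t}.$$

The equality holds because $M'$ and $N'$ represent the forms $M$ and $N$ on $E^n/\operatorname{span}\{\mathbf 1\}$. If $k$ of the $|\lambda_j|$ exceed $t$, then $2^{k/2}<e^{n/t}$, and so $k<3n/t$. ∎

**Theorem 6.1.** (i) *For every Eulerian Laplacian and every even $\nu$ with $2\le\nu\le n$, the CGW method satisfies*

$$\|\varepsilon^\nu\|_M\le2e^{-\nu^2/(13n)}\|\varepsilon^0\|_M. \tag{6.2}$$

(ii) *Let $A=I-Z$, where $Z$ is the cyclic shift of order $n$. There is a nonzero $\varepsilon^0\in U$ such that, for $\nu+1\le n/2$, every polynomial $q$ with $\deg q\le\nu$ and $q(1)=1$ satisfies*

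$$\|q(T)\varepsilon^0\|_M\ge e^{-(\nu+1)^2/n}\|\varepsilon^0\|_M. \tag{6.3}$$

*Proof.* (i) We remove the large eigenvalues by separate factors, as in [15]. Put $t=6n/\nu\ge6$. The number $k$ of indices with $|\lambda_j|>t$ is even, and $k<\nu/2$ by Lemma 6.1. Let $C_d$ be the Chebyshev polynomial of the even degree $d=\nu-k$, and put

$$q(\mu)=\frac{C_d(\mu/(\mathrm it))}{C_d(1/(\mathrm it))}\prod_{\lambda_j>t}\frac{\mu^2+\lambda_j^2}{1+\lambda_j^2}.$$

This polynomial is allowed in (6.1), and it vanishes at the eigenvalues of modulus greater than $t$. At every other eigenvalue each factor of the product lies in $[0,1]$, so that $|q|\le1/\cosh(d\operatorname{arsinh}(1/t))$. Finally,

$$d\operatorname{arsinh}(1/t)\ge\frac\nu2\cdot\frac{0.99}t\ge\frac{\nu^2}{13n}.$$

(ii) Put $z_j=e^{2\pi\mathrm ij/n}$ and $\mu(z)=(1+z)/(1-z)$. The Fourier vectors diagonalize $M$ and $T$, and the eigenvalues of $T$ on $U$ are $\mu(z_j)$, $1\le j<n$. For $\varepsilon^0=(M^+)^{1/2}e_1$ we have $\|\varepsilon^0\|_M\le1$ and

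$$\|q(T)\varepsilon^0\|_M^2=\frac1n\sum_{j=1}^{n-1}|q(\mu(z_j))|^2 .$$

Suppose that $R(z)=\sum_{l=0}^{n-1}r_lz^l$ has $r_0=1$ and a zero of order at least $k=\nu+1$ at $z=1$. Then $R(z)q(\mu(z))$ is a polynomial of degree less than $n$ which equals $1$ at $z=0$ and vanishes at $z=1$. Averaging over the roots of unity and using Parseval's identity, we get

$$1=\frac1n\sum_{j=1}^{n-1}R(z_j)q(\mu(z_j))\le\|r\|_2\,\|q(T)\varepsilon^0\|_M. \tag{6.4}$$

The condition at $z=1$ says that $r$ is orthogonal to all polynomials of degree less than $k$ on $\{0,\dots,n-1\}$. The orthonormal polynomials $u_i$ for counting measure on this set satisfy [16, §2.8]

$$u_i(0)^2=\frac{2i+1}n\prod_{j=1}^i\frac{n-j}{n+j}=\pi_i-\pi_{i+1},\qquad\text{where }\pi_i=\prod_{j=1}^i\frac{n-j}{n+j-1}.$$

The projection of $(1,0,\dots,0)^T$ orthogonal to $u_0,\dots,u_{k-1}$ therefore has squared norm $\pi_k$, and its entry at $0$ is also $\pi_k$. Dividing it by $\pi_k$ gives a vector $r$ as required, with $\|r\|_2^2=1/\pi_k$. For $k\le n/2$,

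$$-\ln\pi_k\le\sum_{j=1}^k\frac{2j-1}{n-j}\le\frac{2k^2}n .$$

Substitution in (6.4) proves (6.3). ∎

For a fixed error reduction, the symmetric part thus requires $\Theta(\sqrt n)$ steps in the worst case, and no other polynomial acceleration of that splitting has a better order. The symmetric Laplacian of Theorem 3.2 requires $O(\log n)$ steps in its own norm, and $O(\log^2n)$ steps in the $M$-norm.
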